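# Minimax properties of an unregularized plug-in predictor for self-adjoint ARH(1) processes

Claude

*Autonomous unpublished manuscript*

**Summary**

Prediction of an autoregressive Hilbertian process of order one (ARH(1) process) is usually treated as an ill-posed problem, requiring regularization and leading to nonparametric rates. We show that no regularization is needed when the autocorrelation operator is self-adjoint. An estimator with no tuning parameter is obtained from a Lyapunov equation. The mean-square error of its plug-in predictor is at most a constant times $\sum_j C_j\min(1,j/n)$, where the $C_j$ are the eigenvalues of the autocovariance operator. This rate is proved to be minimax for every eigenvalue sequence. The eigenvectors are unknown, no spectral gaps are required, and the autocorrelation operator need not be diagonal, smooth or compact. Root-$n$ prediction over this class is therefore possible if and only if $\sum_j jC_j<\infty$. In that case the limit law and the exact asymptotic risk are derived. For arbitrary sequences of curves, the same predictor satisfies a regret bound in terms of Kolmogorov widths, which is optimal on every ellipsoid.

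## 1. Introduction

The ARH(1) process is the basic model for forecasting a time series of curves; see Bosq [2000]. Its autocorrelation operator $\rho$ is determined by the equation $D=\rho C$, where $C$ and $D$ are the autocovariance and cross-covariance operators. Since $C$ is compact, estimators are built from a regularized inverse of $C$. Spectral truncation was studied in Bosq [2000], splines in Besse et al. [2000], wavelets in Antoniadis and Sapatinas [2003], and predictive factors in Kargin and Onatski [2008].

Hörmann and Kidziński [2015] obtained consistency under weak assumptions. Rates under source conditions were derived by Caponera and Panaretos [2022] and Zhao [2026]. Mas [2007] proved that the predictor truncated at $k_n\to\infty$ components is asymptotically normal, with normalization $\sqrt{n/k_n}$ and a random bias. Recently, Mas and Roche [2026] found minimax rates over regularity classes for $\rho$, attained by a tuned ridge estimator. In their examples, the best mean-square rates are $n^{-2\delta/(2\delta+1)}$ for $C_j\asymp j^{-\delta}$, and $(\log n)/n$ for exponentially decaying eigenvalues.

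Álvarez-Liébana, Bosq and Ruiz-Medina [2017] sought faster rates from a structural hypothesis. They took $\rho$ to be self-adjoint, Hilbert–Schmidt and diagonal in the known eigenbasis of $C$, and estimated its first $k_n$ eigenvalues one at a time. The errors in their simulations decay much faster than their bounds. Unknown eigenvectors and non-diagonal operators were examined only numerically; for later consistency results, see Ruiz-Medina and Álvarez-Liébana [2019]. This leaves open which part of their hypothesis permits fast prediction, and how fast it can be.

In this paper we show that self-adjointness alone is enough. We add off-diagonal entries to the componentwise estimator and remove its truncation. The resulting predictor attains, for every $C$, the minimax rate

$$\Psi_n=\sum_{j\ge1}C_j\min\Big(1,\frac jn\Big).$$

The reason is as follows. Estimating the entry $\rho_{jk}$ by regressing coordinate $j$ on the lagged coordinate $k$ adds about $C_j/n$ to the risk, and this is not summable in $k$. If $\rho_{jk}=\rho_{kj}$, the better of two regressions can be used, and the pair costs only $\min(C_j,C_k)/n$. Symmetry of $\rho$ was a common assumption in the early literature, as Mas [2007] notes, but to our knowledge its effect on the rate has not been identified.

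Least squares over symmetric matrices is classical [Higham, 1988], and is used for dynamical systems by Baddoo et al. [2023]. A related matrix equation occurs in multichannel spectral estimation [Strand, 1977]. In operator learning, Boullé et al. [2024] study the role of the adjoint, and Chen and Sanz-Alonso [2026] use symmetry in a known wavelet basis. Our predictor is an unpenalized, operator-valued form of the forecaster of Vovk [2001] and Azoury and Warmuth [2001]; see Gaillard et al. [2019] for the unpenalized finite-dimensional case. Hazan et al. [2017] exploit symmetry of a hidden transition matrix by a different method. Raman et al. [2024] obtain polynomial regret for Schatten classes of operators.

Section 2 contains the assumptions and auxiliary lemmas. The upper bounds and the limit law are proved in Section 3. Section 4 gives the matching lower bound and the main result, Theorem 1. Arbitrary sequences are treated in Section 5, and Section 6 contains final comments.

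## 2. Preliminaries

Let $H$ be a real separable infinite-dimensional Hilbert space, and let $X$ be the stationary solution of

$$X_t=\rho X_{t-1}+\varepsilon_t,\qquad t\in\mathbb Z.$$

The innovations are independent, identically distributed and centred, with trace class covariance operator $C_\varepsilon$. Write $\mathcal F_t=\sigma(\varepsilon_s,\ s\le t)$ and $[\xi]_p=(\mathrm E\|\xi\|^p)^{1/p}$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathcal S}$ is the Hilbert–Schmidt norm.

**Assumption A1.** $\|\rho\|\le r$ for some $r\in(0,1)$, and $C=\mathrm E\{X_0\otimes X_0\}$ is injective.

**Assumption A2.** $[\langle\varepsilon_0,h\rangle]_6\le\kappa\,[\langle\varepsilon_0,h\rangle]_2$ for all $h\in H$.

**Assumption A3.** $\rho$ is self-adjoint.

*Remark 1.* Gaussian innovations satisfy A2 with $\kappa=15^{1/6}$. A regularly sampled stochastic heat equation satisfies A3, whatever its diffusivity, potential and spatial noise covariance. In general $\rho$ does not commute with $C$ in that example.

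Throughout, $K$ and $c$ denote positive constants depending at most on $r$ and $\kappa$. They are universal in statements that do not involve the model.

Let $C=\sum_jC_j\phi_j\otimes\phi_j$, with $C_1\ge C_2\ge\dots>0$. Let $P_l$ be the projector onto the span of $\phi_1,\dots,\phi_l$, and let $\tau_l=\sum_{j>l}C_j$. Since $n\Psi_n=\sum_{l=0}^{n-1}\tau_l$,

$$\tau_n\le\Psi_n,\qquad \tau_l\le\frac{n\Psi_n}{l+1}\quad(0\le l<n),\qquad \Psi_m\le\frac nm\Psi_n\quad(m\le n).\tag{1}$$

Also $C=\sum_{i\ge0}\rho^iC_\varepsilon\rho^{*i}$, so that $C_\varepsilon\le C$ and $\rho^iC\rho^{*i}\le C$.

Hilbert-valued martingale differences satisfy $[\sum_i d_i]_p^2\le K\sum_i[d_i]_p^2$ for $2\le p\le6$ [Burkholder, 1988]. Call $U$ *linear* if it is a mean-square convergent sum of bounded linear images of independent copies of $\varepsilon_0$. Applying Burkholder's inequality and A2 to each coordinate, and then Minkowski's inequality, gives

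$$[U]_6^2\le K\,\mathrm E\|U\|^2\qquad\text{for linear }U.\tag{2}$$

We also use (2) conditionally, when the linear maps are independent of the innovations involved.

Put $x\odot y=\frac12(x\otimes y+y\otimes x)$ and $S\circ V=\frac12(SV+VS)$. Let $V\ge0$ have an orthonormal eigenbasis, with eigenvalues $v_j$. Taking coordinates in that basis, and with $0/0=0$, define

$$\|S\|_V^2=\operatorname{tr}(SVS^*),\qquad |W|_V^2=\sum_{j,k}\frac{2W_{jk}^2}{v_j+v_k},\qquad b_x(\mu)=\langle x,(V+\mu)^{-1}x\rangle .$$

For self-adjoint $S$ we have $\|S\|_V^2=\frac12\sum_{j,k}S_{jk}^2(v_j+v_k)$. Hence

$$|\operatorname{tr}(SW)|\le\|S\|_V\,|W|_V\qquad\text{for }S=S^*,\tag{3}$$

whenever $W$ is self-adjoint and of trace class, and both factors are finite. Furthermore,

$$|x\odot y|_V^2\le2\sum_{j,k}\frac{x_j^2y_k^2}{v_j+v_k}\le\int_0^\infty b_x(\mu)b_y(\mu)\,d\mu,\tag{4}$$

because $\int_0^\infty\{(v+\mu)(w+\mu)\}^{-1}d\mu\ge2/(v+w)$.

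**Lemma 1.** *Let $V\ge0$ be of trace class, and let $B$ be self-adjoint with $-V\le B\le V$. The entries $S_{jk}=2B_{jk}/(v_j+v_k)$ define a self-adjoint operator with $S\circ V=B$ and $\|S\|\le1$. Moreover, for every $x\in H$,*
$$\int_0^\infty b_{Sx}(\mu)^2d\mu\le K\int_0^\infty b_x(\mu)^2d\mu .$$

*Proof.* Write $B=V^{1/2}TV^{1/2}$ with $\|T\|\le1$, and put $F_s=V^{1/2}e^{-sV}$. Since $2\int_0^\infty F_s^2\,ds\le I$, the weak integral $S=2\int_0^\infty F_sTF_s\,ds$ is a contraction. It has the stated entries, so $S\circ V=B$.

By spectral calculus, $\|(V+\mu)^{-1/2}F_s\|^2\le\min\{1,(s\mu)^{-1}\}$ and $\|F_sx\|^2\le s^{-2}b_x(1/s)$. Substituting $1/s=u\mu$ gives

$$b_{Sx}(\mu)^{1/2}\le2\int_0^\infty\min(1,\sqrt u)\,b_x(u\mu)^{1/2}\,\frac{du}u .$$

Apply Minkowski's inequality in $L^4(d\mu)$, noting that $\int_0^\infty\min(1,\sqrt u)\,u^{-5/4}du=8$. ∎

**Lemma 2.** *If $c_1\ge c_2\ge\dots\ge0$, then*
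$$\int_0^\infty\Big\{\sum_j\log(1+c_j/\mu)\Big\}^2d\mu\le2\pi^2\sum_jjc_j .$$

*Proof.* Let $N(u)=\#\{j:c_j>u\}$. The sum in braces equals $\int_0^\infty N(u)(u+\mu)^{-1}du$. By Hilbert's inequality, the kernel $(u+\mu)^{-1}$ has norm $\pi$ on $L^2(0,\infty)$. Finally, $\int N^2=\sum_j(2j-1)c_j$. ∎

Given a sample $X_0,\dots,X_{n-1}$, put

$$V_n=\sum_{t=0}^{n-1}X_t\otimes X_t,\qquad B_n=\sum_{t=0}^{n-2}X_t\odot X_{t+1},$$

$$W_n=\frac{V_n}n-C,\qquad M_n=\frac1n\Big\{\sum_{t=0}^{n-2}X_t\odot\varepsilon_{t+1}-X_{n-1}\odot\rho X_{n-1}\Big\}.$$

**Lemma 3.** *Under A1–A2 there is a random variable $\xi_n\ge0$, with $[\xi_n]_3\le K\sqrt{\Psi_n}$, such that*
$$|\operatorname{tr}(SW_n)|+|\operatorname{tr}(SM_n)|\le\xi_n(\|S\|_C+\xi_n)$$
*simultaneously for all self-adjoint $S$ with $\|S\|\le4$.*

*Proof.* Let $\lambda=\Psi_n/n$, $G=C+\lambda I$ and $C^{(i)}=\rho^iC\rho^{*i}$. The operator $\rho^iP_lC\rho^{*i}$ has rank at most $l$ and is dominated by $C$. The rest of $C^{(i)}$ has trace at most $r^{2i}\tau_l$. Thus

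$$\operatorname{tr}\{C^{(i)}(C+\mu)^{-1}\}\le l+r^{2i}\tau_l/\mu,\qquad l\ge0,\ \mu>0 .$$

Let $U$ and $Y$ be linear, possibly dependent, with covariance operators dominated by $C^{(i)}$ and $C$ respectively. Put $l(k)=\lceil r^i\min(k,n)\rceil-1$. By (4), (2) and Hölder's inequality,

$$\begin{aligned}\big[|U\odot Y|_G\big]_3^2&\le K\sum_kC_k\operatorname{tr}\{C^{(i)}(C+C_k+\lambda)^{-1}\}\\&\le K\Big\{\sum_kC_k\,l(k)+r^{2i}\sum_{k\le n}\tau_{l(k)}+r^{2i}\frac{\tau_n}\lambda\tau_{l(n)}\Big\}\le Kr^in\Psi_n .\end{aligned}\tag{5}$$

The last step uses (1), and the fact that $l(k)$ takes each value at most $2r^{-i}$ times for $k\le n$.

We now use the coupling of Wu [2005]. Write $X_t\otimes X_t-C=\sum_{i\ge0}d_{t,i}$, where

$$\begin{aligned}d_{t,i}&=\mathrm E\{X_t\otimes X_t\mid\mathcal F_{t-i}\}-\mathrm E\{X_t\otimes X_t\mid\mathcal F_{t-i-1}\}\\&=\mathrm E\{(X_t-X_t')\odot(X_t+X_t')\mid\mathcal F_{t-i}\}.\end{aligned}$$

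Here $X_t'$ is obtained from $X_t$ by replacing $\varepsilon_{t-i}$ with an independent copy. The two factors have covariance operators dominated by $2C^{(i)}$ and $4C$, so (5) gives

$$\big[|d_{t,i}|_G\big]_3^2\le Kr^in\Psi_n .\tag{6}$$

For fixed $i$, the $d_{t,i}$ are martingale differences in $t$. Burkholder's inequality and summation over $i$ yield $[|W_n|_G]_3\le K\sqrt{\Psi_n}$. The same bound holds for $M_n$, by Burkholder's inequality and (5) with $i=0$.

Let $\Pi$ be the projector onto the span of $\phi_1,\dots,\phi_n$ and of the vectors $X_t,\rho X_t$, $0\le t<n$. Its rank is at most $3n$. The operators $M_n$ and $W'=V_n/n-P_nC$ are supported on its range, so $S$ may be replaced by $\Pi S\Pi$ in traces against them. We have

$$\|\Pi S\Pi\|_G^2\le\|S\|_C^2+16\tau_n+48n\lambda\le\|S\|_C^2+64\Psi_n .$$

Also $|W'|_G\le|W_n|_G+\sqrt{\tau_n}$ and $|\operatorname{tr}S(W_n-W')|\le4\tau_n$. The result follows from (3), with $\xi_n=|W_n|_G+|M_n|_G+9\sqrt{\Psi_n}$. ∎

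## 3. Estimation and prediction results

By the Cauchy–Schwarz inequality, $-V_n\le B_n\le V_n$. We define $\widehat\rho_n$ as the solution given by Lemma 1 of

$$\widehat\rho_nV_n+V_n\widehat\rho_n=2B_n,\qquad\text{and set}\qquad\widehat X_n=\widehat\rho_nX_{n-1}.\tag{7}$$

Thus $\widehat\rho_n$ is always a self-adjoint contraction. Let $X_{t,j}$ be the score of $X_t$ on the $j$th empirical eigenvector. In the empirical eigenbasis,

$$(\widehat\rho_n)_{jk}=\frac{\sum_{t=0}^{n-2}(X_{t,j}X_{t+1,k}+X_{t,k}X_{t+1,j})}{\sum_{t=0}^{n-1}(X_{t,j}^2+X_{t,k}^2)} .$$

All components with nonzero empirical eigenvalue are kept.

*Remark 2.* Up to the factor $n/(n-1)$, the diagonal entries are the empirical-eigenvector estimators of Álvarez-Liébana et al. [2017]. The bound $\|\widehat\rho_n\|\le1$ is the operator form of their Cauchy–Schwarz bound on each coefficient.

The next lemma is deterministic. For any sequence $X_0,X_1,\dots$ in $H$, put

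$$\ell_t(\mu)=\langle X_t,(V_{t+1}+\mu)^{-1}X_t\rangle\in[0,1],\qquad w_t=\int_0^\infty\ell_t(\mu)^2d\mu,\qquad\delta_t=\widehat\rho_{t+1}-\widehat\rho_t .$$

**Lemma 4.** *For $t\ge1$,*
$$|X_{t-1}\odot X_t|_{V_t}^2+\|\delta_t\|_{V_{t+1}}^2\le K(w_{t-1}+w_t).$$

*Proof.* Write $x=X_{t-1}$ and $y=X_t$. The case $y=0$ is trivial. Otherwise let $\mu_0=4w_t>0$ and $b(\mu)=\langle y,(V_t+\mu)^{-1}y\rangle$. By the rank-one inversion formula, $\ell_t=b/(1+b)$. Since $\ell_t$ decreases, $\mu_0\ell_t(\mu_0)^2\le w_t$. Hence $b(\mu)\le2\ell_t(\mu)\le1$ for $\mu\ge\mu_0$.

Consider the double sum in (4) for $V=V_t$. Since $x\otimes x\le V_t$, we have $\sum_jx_j^2/v_j\le1$. The terms with $v_k\le\mu_0$ therefore add up to at most

$$\sum_{v_k\le\mu_0}y_k^2\le2\mu_0b(\mu_0)\le8w_t .$$

In the other terms, $(v_j+v_k)^{-1}\le3(v_j+v_k+2\mu_0)^{-1}$. They add up to at most $\frac32\int_{\mu_0}^\infty\ell_{t-1}b\le\frac32(w_{t-1}+w_t)$. This bounds the first quantity.

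From (7), $\delta_t\circ V_t=y\odot(x-\widehat\rho_{t+1}y)$. Take the trace against $\delta_t$, and apply (3), (4) and Lemma 1 with $V=V_{t+1}$. For this $V$ we have $b_y=\ell_t$ and $b_x\le\ell_{t-1}$, so

$$\|\delta_t\|_{V_t}^2\le K\|\delta_t\|_{V_{t+1}}(w_{t-1}+w_t)^{1/2}.$$

Since $\|\delta_t\|\le2$, also $\|\delta_ty\|^2\le\|\delta_t(V_t+\mu_0)\delta_t\|\,b(\mu_0)\le\|\delta_t\|_{V_t}^2+16w_t$. Therefore

$$\|\delta_t\|_{V_{t+1}}^2=\|\delta_t\|_{V_t}^2+\|\delta_ty\|^2\le2\|\delta_t\|_{V_t}^2+16w_t .$$

The last two displays bound the second quantity. ∎

### 3.1. Convergence in the prediction norm

Write $\Delta_n=\widehat\rho_n-\rho$. To cover operators that are only approximately self-adjoint, put

$$\beta=\inf\{\|S-\rho\|_C:\ S=S^*,\ \|S\|\le1\}.$$

Under A3, $\beta=0$.

**Proposition 1.** *Under A1–A2, $\mathrm E\|\Delta_n\|_C^2\le K(\Psi_n+\beta^2)$ for all $n\ge1$. If A3 also holds, then $\|\Delta_n\|_C^2\le22\xi_n^2$.*

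*Proof.* Fix a self-adjoint contraction $S$, and let $\Delta=\widehat\rho_n-S$. By (7),

$$\Delta\circ V_n=\sum_{t=0}^{n-1}X_t\odot(\rho-S)X_t+nM_n .$$

Taking the trace against $\Delta$ and using $2ab\le a^2+b^2$ gives $\|\Delta\|_{V_n}^2\le\|\rho-S\|_{V_n}^2+2n\operatorname{tr}(\Delta M_n)$. Hence

$$\|\Delta\|_C^2\le n^{-1}\|\rho-S\|_{V_n}^2+2\operatorname{tr}(\Delta M_n)-\operatorname{tr}(\Delta^2W_n).$$

Lemma 3 applies to both $\Delta$ and $\Delta^2$, and $\|\Delta^2\|_C\le2\|\Delta\|_C$. The last two terms are therefore at most $4\xi_n\|\Delta\|_C+3\xi_n^2$. It follows that

$$\|\Delta\|_C^2\le2n^{-1}\|\rho-S\|_{V_n}^2+22\xi_n^2 .$$

Take expectations, use the triangle inequality, and minimize over $S$. Under A3, take $S=\rho$. ∎

### 3.2. Mean-square error of the ARH(1) plug-in predictor

The quantity $\|\Delta_n\|_C^2$ is the error at an input independent of the sample. The predictor (7) uses the input $X_{n-1}$, which belongs to the sample. We show that this dependence costs only a constant factor.

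**Proposition 2.** *Under A1–A2, for all $n\ge1$,*
$$\mathrm E\|\widehat X_n-\rho X_{n-1}\|^2\le K(\Psi_n+\beta^2).$$

*Proof.* Let $m=\lfloor n/2\rfloor$, let $L$ be the least integer with $r^Ln\le1$, and let $s=n-L$. The left side is at most $4\operatorname{tr}C\le4n\Psi_n$. We may thus assume that $n\ge4$ and $s\ge3n/4$, which excludes only a set of $n$ bounded in terms of $r$.

*Step 1: approximating new curves by old ones.* We construct an $\mathcal F_{m-1}$-measurable operator $A$, whose range lies in that of $V_m$, such that

$$ACA^*\le\frac2mV_m,\qquad\|I-A\|_C\le6\xi_m .\tag{8}$$

Let $F=2V_m/m$. Let $\Pi$ be the projector onto the strictly negative spectral subspace of $C-F$, and let $Q=I-\Pi$. Then $\Pi$ has finite rank, $\Pi C\Pi\le\Pi F\Pi$ and $QFQ\le QCQ$. Define $A=F\Pi(\Pi F\Pi)^{-1}\Pi$, with the inverse taken on the range of $\Pi$. Then

$$ACA^*\le F\Pi(\Pi F\Pi)^{-1}\Pi F\le F,$$

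because $F^{1/2}\Pi(\Pi F\Pi)^{-1}\Pi F^{1/2}$ is an orthogonal projector.

Since $\Pi A=\Pi$, we have $I-A=Q-QA$. Moreover, $\|QA\|_C^2\le\operatorname{tr}(QF)\le\|Q\|_C^2$ and $\|Q\|_C^2=\frac12\operatorname{tr}(QF)-\operatorname{tr}(QW_m)$. Thus

$$\|I-A\|_C\le2\|Q\|_C,\qquad\|Q\|_C^2\le2|\operatorname{tr}(QW_m)|.\tag{9}$$

Lemma 3 now gives $\|Q\|_C\le3\xi_m$, which proves (8).

*Step 2: the last updates are small.* Put $q_t=\|\delta_t\|_{V_{t+1}}^2$. We claim that

$$[q_t]_{3/2}\le K\Psi_n,\qquad s\le t<n .\tag{10}$$

By Lemma 4, it suffices to prove this bound for $w_t$, $s-1\le t<n$. The vector $Y=X_t-\rho^{t-m+1}X_{m-1}$ is linear and independent of $\mathcal F_{m-1}$, with covariance operator dominated by $C$. By (1), (2) and (8), the remainder $R=X_t-AY$ satisfies

$$[R]_3\le K[\xi_m]_3+Kr^{n/4}\sqrt{\operatorname{tr}C}\le K\sqrt{\Psi_n}.$$

Let $h(\mu)=\|(V_m+\mu)^{-1/2}AY\|^2$. Then $\ell_t(\mu)\le\min(1,2\|R\|^2/\mu)+2h(\mu)$, so $w_t\le8\|R\|^2+8\int_0^\infty h^2$.

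Let $v_1\ge v_2\ge\cdots$ be the eigenvalues of $V_m$. Given $\mathcal F_{m-1}$, by (2) and (8), the $L^3$ norm of $h(\mu)$ is at most

$$\frac Km\sum_j\frac{v_j}{v_j+\mu}\le\frac Km\sum_j\log(1+v_j/\mu).$$

By Minkowski's inequality and Lemma 2, the conditional $L^{3/2}$ norm of $\int h^2$ is at most

$$\frac K{m^2}\sum_jjv_j=\frac K{m^2}\sum_{k=0}^{m-1}\sum_{j>k}v_j\le\frac K{m^2}\sum_{k=0}^{m-1}\sum_{i=0}^{m-1}\|(I-P_k)X_i\|^2 .$$

By (2), the right side has $L^{3/2}$ norm at most $K\Psi_m$. This proves (10).

*Step 3: decomposing the input.* Let $l_i=\lceil r^in\rceil-1$, and let $P_l'$ be the projector onto $l$ leading eigenvectors of $C_\varepsilon$. Put

$$U_i=\rho^iP'_{l_i}\varepsilon_{n-1-i},\qquad U=\sum_{i\ge0}U_i,\qquad z=X_{n-1}-U .$$

Since $U_i=0$ for $i\ge L$, the vector $U$ is independent of $\mathcal F_{s-1}$. The covariance operators of $U$ and of each $U_i$ are dominated by $C$. By (1),

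$$\mathrm E\|z\|^2\le\sum_{i\ge0}r^{2i}\tau_{l_i}\le K\Psi_n .\tag{11}$$

Now write

$$\Delta_nX_{n-1}=\Delta_sU+\Delta_nz+(\widehat\rho_n-\widehat\rho_s)(I-A)U+\sum_{i=0}^{L-1}\sum_{t=s}^{n-1}\delta_tAU_i .\tag{12}$$

The first term has mean square at most $\mathrm E\|\Delta_s\|_C^2$, to which Proposition 1 applies. The operators $\Delta_n$ and $\widehat\rho_n-\widehat\rho_s$ have norm at most 2. Hence the next two terms have mean square at most $K\Psi_n$, by (11) and (8).

It remains to bound the double sum. If $t<n-1-i$, then $U_i$ is independent of $(\delta_t,A)$. By (8) and (10),

$$\mathrm E\|\delta_tAU_i\|^2\le\frac2m\,\mathrm Eq_t\le\frac{K\Psi_n}n .$$

For each $i$ there are $i+1$ other values of $t$. For these we use

$$\|\delta_tAU_i\|^2\le q_t\,\|V_m^{-1/2}AU_i\|^2,$$

with the inverse taken on the range of $V_m$. Given $\mathcal F_{m-1}$, the covariance operator of $V_m^{-1/2}AU_i$ has norm at most $2/m$ and rank at most $l_i$. Hölder's inequality, (2) and (10) give $\mathrm E\|\delta_tAU_i\|^2\le K\Psi_nl_i/n$. The $L^2$ norm of the double sum is therefore at most

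$$K\sqrt{\Psi_n}\Big\{\frac{L^2}{\sqrt n}+\sum_{i\ge0}(i+1)\sqrt{l_i/n}\Big\}\le K\sqrt{\Psi_n},\tag{13}$$

since $L\le K\log n$ and $l_i/n\le r^i$. ∎

### 3.3. Root-$n$ asymptotics

Let $\mathcal S_C$ be the Hilbert space of symmetric arrays $S$, in the basis $(\phi_j)$, with $\|S\|_C^2=\sum_{j,k}S_{jk}^2C_k<\infty$. If $X'$ has the law of $X_0$, the series $SX'=\sum_k\langle X',\phi_k\rangle S\phi_k$ converges in mean square, and $\mathrm E\|SX'\|^2=\|S\|_C^2$. Put

$$\sigma_k^2=\langle C_\varepsilon\phi_k,\phi_k\rangle,\qquad(\zeta_t)_{jk}=\frac{2(X_t\odot\varepsilon_{t+1})_{jk}}{C_j+C_k}.$$

**Proposition 3.** *Assume A1–A3 and $\sum_jjC_j<\infty$. Let $Z$ be a centred Gaussian element of $\mathcal S_C$ with the covariance of $\zeta_0$, and let $X'$ be a copy of $X_0$ independent of $Z$. Then, in distribution,*
$$\sqrt n(\widehat\rho_n-\rho)\to Z\ \text{ in }\mathcal S_C,\qquad\sqrt n(\widehat X_n-\rho X_{n-1})\to ZX'\ \text{ in }H .$$
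*Moreover,*
$$\lim_{n\to\infty}n\,\mathrm E\|\widehat X_n-\rho X_{n-1}\|^2=\sum_{j,k}\frac{C_j\sigma_k^2}{C_j+C_k}+\frac12\operatorname{tr}C_\varepsilon .\tag{14}$$

*Proof.* Since $X_0$ and $\varepsilon_1$ are independent, $\mathrm E\|\zeta_0\|_C^2$ equals the right side of (14). This is finite because $\sigma_k^2\le C_k$.

Let $Z_n\in\mathcal S_C$ solve $Z_n\circ C=\sqrt nM_n$ entrywise. Up to a term $O_P(n^{-1/2})$, it equals $n^{-1/2}\sum_{t=0}^{n-2}\zeta_t$. The $\zeta_t$ are stationary, ergodic, square-integrable martingale differences, so finite sets of coordinates of this sum are asymptotically normal [Billingsley, 1961]. The mean square of the remaining coordinates is bounded by the corresponding quantity for $\zeta_0$. Hence $Z_n\to Z$ in distribution.

Since $n\Psi_n$ is bounded, letting $n\to\infty$ in (6) gives $\sum_i[|d_{0,i}|_C]_2<\infty$. Thus $|W_n|_C$ and $\|W_n\|_{\mathcal S}$ are $O_P(n^{-1/2})$. By dominated convergence,

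$$\sup_n\sqrt n\,\big[|W_n-P_pW_nP_p|_C\big]_2\le\sum_i\big[|d_{0,i}-P_pd_{0,i}P_p|_C\big]_2\longrightarrow0\qquad(p\to\infty).$$

For self-adjoint $S$ with $\|S\|\le2$, inequality (3) gives

$$|\operatorname{tr}(S^2W_n)|\le C_p^{-1}\|S\|_C^2\|W_n\|+2\|S\|_C\,|W_n-P_pW_nP_p|_C .$$

Consequently, for any random sequence $S_n$ of such operators,

$$\|S_n\|_C=O_P(n^{-1/2})\quad\Longrightarrow\quad\operatorname{tr}(S_n^2W_n)=o_P(n^{-1}).\tag{15}$$

Let $R_n=\sqrt n\Delta_n-Z_n$, which is bounded in probability by Proposition 1. From $\Delta_n\circ C=M_n-\Delta_n\circ W_n$ we obtain, for bounded self-adjoint $S$,

$$\langle S,R_n\rangle_C=-\sqrt n\operatorname{tr}(S\Delta_nW_n).$$

For fixed $S$ with finitely many nonzero entries, this is $O_P(n^{-1/2})$. Since $Z_n$ is tight, it follows that $\langle Z_n,R_n\rangle_C\to0$ in probability. By (15), also $\langle\sqrt n\Delta_n,R_n\rangle_C\to0$. Hence $\|R_n\|_C\to0$ in probability, which proves the first limit. By Proposition 1 and Lemma 3, $n\|\Delta_n\|_C^2$ is bounded in $L^{3/2}$. Therefore $n\,\mathrm E\|\Delta_n\|_C^2\to\mathrm E\|\zeta_0\|_C^2$.

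For the predictor, repeat Step 3 above with $l_i=\lceil\eta r^in\rceil-1$, where $\eta\in(0,1)$ is fixed. Since $(l+1)\tau_l\to0$, the first inequality in (11) and dominated convergence give $\mathrm E\|z\|^2=o(1/n)$. By (9), (15) and the uniform integrability supplied by (8), also $\mathrm E\|I-A\|_C^2=o(1/n)$. The braces in (13) are now at most $K\sqrt\eta+o(1)$.

Form $X'$ from $X_{n-1}$ by replacing the innovations before time $s$ with independent copies. Then $X'$ is independent of $\Delta_s$, and $X'-U$ has the law of $z$. Letting $n\to\infty$ and then $\eta\to0$ in (12), we obtain

$$n\,\mathrm E\|\Delta_nX_{n-1}-\Delta_sX'\|^2\to0 .$$

The remaining assertions follow, because $s/n\to1$ and $S\mapsto SX'$ is an isometry from $\mathcal S_C$ into $L^2$. ∎

## 4. The Gaussian case

We now show that the rate $\Psi_n$ cannot be improved, even if the process is Gaussian and $C$ is known. The next lemma is a van Trees inequality [Gill and Levit, 1995], taken in a direction that depends on the data.

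**Lemma 5.** *Let $T(\theta)$ be a $p\times p$ matrix, linear in a finite-dimensional parameter $\theta$. Let $\theta$ have a compactly supported Lipschitz density $\varpi$, on whose support $\|T\|\le1/4$. Given $\theta$, let $(Y_t)$ be the stationary Gaussian autoregression with transition matrix $T$ and identity covariance.*

*Fix a row $j$ and a set $J$ of $N$ columns. Suppose that, for each $k\in J$, there is a coordinate $\theta_k$ such that row $j$ of $\partial_kT$ is the $k$th unit vector, $\|\partial_kT\|_{\mathcal S}^2\le2$, and $\int(\partial_k\varpi)^2/\varpi\le a$. Then, for every measurable $g$,*
$$\mathrm E\{g(Y_0,\dots,Y_{n-1})-(TY_{n-1})_j\}^2\ge\frac{cN}{a+n+N}.$$

*Proof.* Write $y=Y_{n-1}$ and $e=g-(Ty)_j$. We may assume that $\mathrm Ee^2<\infty$. Let $f_\theta$ be the density of the sample, and put

$$\Xi=\sum_{k\in J}y_k\,\partial_k\log\varpi+\sum_{k\in J}y_k\,\partial_k\log f_\theta .$$

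Since $\partial_ke=-y_k$, integration by parts in $\theta$ gives $\mathrm E\{e\,\Xi\}=\sum_{k\in J}\mathrm Ey_k^2=N$. By the Cauchy–Schwarz inequality, it suffices to show that $\mathrm E\,\Xi^2\le KN(a+n+N)$.

The vector $y$ is standard normal for every $\theta$, and is therefore independent of $\theta$. So the first sum in $\Xi$ has mean square at most $Na$.

For the second sum, fix $\theta$. The covariance matrix $\Sigma$ of the sample has blocks $T^{t-u}$ for $t\ge u$, so $\|\Sigma-I\|\le2/3$. Since $\|\partial_kT^i\|_{\mathcal S}\le\sqrt2\,i\,4^{1-i}$, the matrices $Q_k=\frac12\Sigma^{-1/2}(\partial_k\Sigma)\Sigma^{-1/2}$ satisfy $\|Q_k\|\le K$ and $\|Q_k\|_{\mathcal S}^2\le Kn$.

Let $\omega$ be the standard normal vector obtained by applying $\Sigma^{-1/2}$ to the sample. Then $\partial_k\log f_\theta=\langle\omega,Q_k\omega\rangle-\operatorname{tr}Q_k$, and $y_k=\langle u_k,\omega\rangle$ for some orthonormal vectors $u_k$. The second sum equals a third-order Wiener chaos with kernel $\sum_ku_k\otimes Q_k$, plus the linear term $2\langle\sum_kQ_ku_k,\omega\rangle$. Its mean square is at most

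$$6\sum_k\|Q_k\|_{\mathcal S}^2+4\Big(\sum_k\|Q_k\|\Big)^2\le K(nN+N^2).\qquad∎$$

Given such a matrix $T$, define $\rho=C^{1/2}TC^{-1/2}$ on the span of $\phi_1,\dots,\phi_p$, and $\rho=0$ on its orthogonal complement. Put $\langle X_t,\phi_j\rangle=\sqrt{C_j}\,Y_{t,j}$ for $j\le p$. Let the other coordinates be independent Gaussian white noises with variances $C_j$. This is a Gaussian ARH(1) process with autocovariance operator exactly $C$. The added coordinates are independent of $(\theta,Y)$, so Lemma 5 applies conditionally on them. Write $r_0=\min(r,1/4)$.

**Proposition 4.** *Fix an injective trace class covariance operator $C$, $r\in(0,1)$ and $n\ge1$. For every measurable predictor $g$,*
$$\sup\mathrm E\|g(X_0,\dots,X_{n-1})-\rho X_{n-1}\|^2\ge c\,\Psi_n .$$
*The supremum is over Gaussian ARH(1) processes with autocovariance operator $C$ and with $\rho$ self-adjoint, of finite rank, and of norm at most $r$.*

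*Proof.* Let $p+1$ be a power of 2, and split $\{1,\dots,p\}$ into the blocks $I_l=\{2^l,\dots,2^{l+1}-1\}$. Put $J(1)=\{1\}$, and $J(j)=I_{l-1}$ for $j\in I_l$, $l\ge1$. Then $j/4\le|J(j)|\le j$. Define

$$T_{jk}=\theta_{jk},\qquad T_{kj}=\theta_{jk}\,C_j/C_k,\qquad k\in J(j),$$

with all other entries zero. Then $\rho_{jk}=\rho_{kj}=\theta_{jk}\sqrt{C_j/C_k}$, so $\rho$ is self-adjoint. Its norm is its spectral radius, which equals that of $T$. Hence $\|\rho\|\le\|T\|$.

Let $\gamma$ be the density under which the $\theta_{jk}$ are independent $N(0,\eta^2/\max(n,j))$. Apart from $T_{11}$, each triangular part of $T$ consists of blocks with disjoint rows and disjoint columns. The $l$th block has at most $2^l$ rows and columns, and independent centred Gaussian entries of variance at most $\eta^22^{-l}$. Such a matrix has norm at most $K\eta(1+u)$ with probability at least $1-2\exp(-2^lu^2)$, where $K$ is universal [Vershynin, 2018, Theorem 4.4.5]. Taking $u=2$, and $\eta$ a small multiple of $r_0$, we obtain $\|T\|\le r_0/2$ with $\gamma$-probability at least $1/2$.

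Let $\chi(u)=\min\{1,(2-2u/r_0)_+\}$, and let $\varpi$ be proportional to $\chi(\|T\|)^2\gamma$. This density is Lipschitz and supported in $\{\|T\|\le r_0\}$. For the derivative with respect to $\theta_{jk}$,

$$\int\frac{(\partial\varpi)^2}\varpi\le2\int\big\{2|\partial\chi(\|T\|)|+|\partial\log\gamma|\big\}^2\gamma\le K\max(n,j).$$

Apply Lemma 5 to each row $j$, with $J=J(j)$. The Bayes risk is at least $c\sum_{j\le p}C_j\,j/\max(n,j)$. Let $p\to\infty$. ∎

Propositions 2 and 4 give the main result.

**Theorem 1.** *Let $C$ be any injective trace class covariance operator, and let $r\in(0,1)$ and $\kappa\ge15^{1/6}$. Let $\mathcal P$ be the class of ARH(1) processes with autocovariance operator $C$ that satisfy A1–A3. For every $n\ge1$,*
$$c\,\Psi_n\le\inf_g\sup_{\mathcal P}\mathrm E\|g(X_0,\dots,X_{n-1})-\rho X_{n-1}\|^2\le\sup_{\mathcal P}\mathrm E\|\widehat X_n-\rho X_{n-1}\|^2\le K\,\Psi_n,$$
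*where $c$ and $K$ depend only on $r$ and $\kappa$. In particular, the minimax risk is $O(1/n)$ if and only if $\sum_jjC_j<\infty$.*

*Remark 3.* For $C_j\asymp j^{-\delta}$, the rate is $n^{-1}$ if $\delta>2$, $n^{-1}\log n$ if $\delta=2$, and $n^{1-\delta}$ if $1<\delta<2$. The Brownian spectrum is thus critical. The value $\delta=2.4$, used in most simulations of Álvarez-Liébana et al. [2017], lies in the parametric range.

Diagonality of $\rho$ in an eigenbasis of $C$ is equivalent to two conditions: $\rho=\rho^*$ and $\rho C=C\rho^*$. For Gaussian processes, the second means time reversibility. On its own it never gives the parametric rate.

**Proposition 5.** *Let $N_n=\max\{N\ge0:NC_1\le nC_{N+1}\}$, which tends to infinity. Consider the time-reversible Gaussian ARH(1) processes with autocovariance operator $C$, $\operatorname{rank}\rho\le2$ and $\|\rho\|_{\mathcal S}\le r$. Their minimax prediction risk is at least $c\,C_1N_n/n$. For $C_j\asymp j^{-\delta}$, this bound is of order $n^{-\delta/(\delta+1)}$.*

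*Proof.* Let $T_{1k}=T_{k1}=\theta_k$ for $2\le k\le N_n+1$, with all other entries zero. Since $T$ is symmetric, the process is reversible. Let the $\theta_k$ be independent, with density $h^{-1}\cos^2\{\pi u/(2h)\}$ on $[-h,h]$, where $h=r_0/(2\sqrt n)$. Then

$$\|T\|_{\mathcal S}^2\le\|\rho\|_{\mathcal S}^2\le2N_nh^2C_1/C_{N_n+1}\le r_0^2 .$$

Apply Lemma 5 to the first row, with $a=\pi^2/h^2$ and $N=N_n\le n$. ∎

## 5. Arbitrary sequences of curves

The predictor (7) also has a guarantee that requires no probability model. Let $X_0,\dots,X_n$ be any sequence in a bounded set $\mathcal K\subset H$. The regret is

$$\mathcal R_n=\sum_{t=1}^n\|X_t-\widehat X_t\|^2-\inf_{S=S^*}\sum_{t=1}^n\|X_t-SX_{t-1}\|^2,$$

with no restriction on the norm of $S$. Let

$$d_k=\inf_{\dim E\le k}\ \sup_{x\in\mathcal K}\operatorname{dist}(x,E),\qquad\Lambda_n=\sum_{k=0}^nd_k^2\log\frac{n+2}{k+1}.$$

The $d_k$ are the Kolmogorov widths of $\mathcal K$.

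**Proposition 6.** *For every sequence in $\mathcal K$, $\mathcal R_n\le K\Lambda_n$. Conversely, let $\mathcal K=\{x:\sum_k\langle x,e_k\rangle^2/a_k^2\le1\}$, where $(e_k)$ is an orthonormal basis and $a_1\ge a_2\ge\dots>0$. If $n\ge36$, every forecasting rule has regret at least $c\Lambda_n$ on some sequence in $\mathcal K$. Both constants are universal. In particular, regret $O(\log n)$ is attainable on this ellipsoid if and only if $\sum_ka_k^2<\infty$.*

*Proof.* The first step is the usual calculation for the Vovk–Azoury–Warmuth forecaster. Put $\Phi_t=|B_{t+1}|_{V_t}^2$, which is finite, with $\Phi_0=0$. By (3), $2\operatorname{tr}(SB_{t+1})-\|S\|_{V_t}^2\le\Phi_t$ for all self-adjoint $S$. Thus the infimum in $\mathcal R_n$ is at least $\sum_{t=1}^n\|X_t\|^2-\Phi_n$. Moreover,

$$\Phi_t=|B_t|_{V_t}^2+2\langle\widehat X_t,X_t\rangle+|X_{t-1}\odot X_t|_{V_t}^2,$$

$$|B_t|_{V_t}^2=2\operatorname{tr}(\widehat\rho_tB_t)-\|\widehat\rho_t\|_{V_{t-1}}^2-\|\widehat X_t\|^2\le\Phi_{t-1}-\|\widehat X_t\|^2 .$$

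Summing over $t$ and using Lemma 4,

$$\mathcal R_n\le\sum_{t=1}^n|X_{t-1}\odot X_t|_{V_t}^2\le K\int_0^\infty\sum_{t=0}^n\ell_t(\mu)^2d\mu .$$

For each $\mu$ we sort the values $\ell_t(\mu)$; a similar device is used by Russo and Van Roy [2013]. Let $J$ be any set of $m$ time indices, and let $v_1\ge v_2\ge\cdots$ be the eigenvalues of $\sum_{t\in J}X_t\otimes X_t$. Deleting the observations outside $J$ can only increase $\ell_t$ for $t\in J$. Since $b/(1+b)\le\log(1+b)$, the rank-one determinant formula then gives

$$\sum_{t\in J}\ell_t(\mu)\le\sum_{j\le m}\log(1+v_j/\mu).$$

By the definition of the widths, $kv_{2k}\le kv_{2k-1}\le\sum_{j\ge k}v_j\le md_{k-1}^2$. So the $m$th largest of the $\ell_t(\mu)$ is at most

$$\frac2m\sum_{k=1}^m\log\Big(1+\frac{md_{k-1}^2}{k\mu}\Big).$$

By Lemma 2, its square has integral at most $8\pi^2m^{-1}\sum_{k<m}d_k^2$. Summing over $1\le m\le n+1$ proves the upper bound.

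For the ellipsoid, $d_{k-1}=a_k$. For $k\le n/36$ put $n_k=\lfloor\frac12\sqrt{n/k}\rfloor\ge3$, so that $\sum_kn_k\le n$. Build a random sequence from consecutive blocks, the $k$th consisting of $n_k$ points $\pm a_ke_k$, and complete it with zeros. The first sign in each block is fair. Each later sign is the previous one times an independent sign of mean $\theta_k$. The $\theta_k$ are independent and uniform on $[-1,1]$. We compare any forecasting rule with $S=\sum_k\theta_ke_k\otimes e_k$.

Inside a block, $SX_{t-1}$ is the conditional mean of $X_t$ given $\theta$ and the past. After $i$ observed transitions, the expected posterior variance of $\theta_k$ is $2/\{3(i+2)\}$. The expected excess loss at the next transition is at least $a_k^2$ times this amount. On leaving block $k$ the conditional mean is zero, so the expected excess loss is at least $-a_k^2/3$. Therefore the expected regret is at least

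$$\frac23\sum_{k\le n/36}a_k^2\sum_{i=3}^{n_k}\frac1i\ge c\sum_{k\le n/36}a_k^2\log\frac{n+2}k\ge c\Lambda_n .$$

The last step holds because the terms of $\Lambda_n$ decrease. ∎

*Remark 4.* The lower bound uses only operators that are diagonal in the known basis $(e_k)$. On every ellipsoid, competing with all self-adjoint operators is thus no harder, up to a constant, than competing with the known-basis diagonal model.

## 6. Final comments

Of the hypotheses behind the componentwise approach, known eigenvectors, diagonality and the Hilbert–Schmidt property can all be dropped for prediction, and so can the truncation parameter. When $\sum_jjC_j<\infty$, self-adjointness gives the parametric rate. Proposition 5 shows that this rate is lost without it, for every spectrum, even among reversible processes of rank two. If $\rho$ is only close to being self-adjoint, Proposition 2 bounds the additional risk by $K\beta^2$.

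The class in Theorem 1 and the regularity classes of Mas and Roche [2026] are not nested. When the $C_j$ decay slowly, additional smoothness of $\rho$ can give rates faster than $\Psi_n$. Our results concern prediction from centred, fully observed curves, and no convergence of $\widehat\rho_n$ in operator or Hilbert–Schmidt norm is claimed. The constant (14) is exact for the predictor (7), but we have not shown that it is the smallest possible.
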